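\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\BB{\mathcal{B}}
\def\PP{\mathcal{P}}
\def\FF{\mathcal{F}}
\def\one{\mathbf{1}}

\begin{document}

\title{Age of information under adaptive service preemption:\\
stationary distribution, and an optimal policy\\
for Poisson arrivals and deterministic service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kesidis, Konstantopoulos and Zazanis derived the Laplace transform of the
stationary Age of Information (AoI) in an M/GI/1/2 system where an arrival
preempts if the elapsed service time is below a constant threshold. They asked
which policy minimizes AoI. We extend their formula to Markovian arrival
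processes and to randomized rules that also depend on the AoI and on how long
the in-service message has waited. For Poisson arrivals and deterministic
service, we prove that this larger family contains a policy that is optimal
among all causal policies in which interrupted work is lost, whatever their
buffer size. The result holds at every load for the mean AoI, for every
nondecreasing concave penalty, and for the probability of exceeding a level of
at most two service times. The optimal policy uses one waiting place and a
monotone state-dependent threshold, and it never preempts a message that entered
service on arrival. For the mean AoI in this model, no constant threshold is
optimal at any load. With unit service time and arrival rate $\lambda\to\infty$,
the minimum is $3/2+1/(3\lambda)+O(\lambda^{-2})$, whereas the best constant
threshold has $1-\frac12\ln2\approx0.653$ in place of $1/3$.
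\end{abstract}

\section{Introduction}

A source sends time-stamped messages to a receiver through a single server. The
``age of information'' (AoI) $\alpha(t)$ is the time elapsed at $t$ since the
arrival of the freshest message delivered by $t$. Applications that need fresh
data place requirements on its mean, or on a tail probability $\P(\alpha>\nu)$;
see the survey \cite{Yates21}.

Three much studied policies are $\PP_1$ (no waiting room, every arrival
preempts), $\BB_1$ (no waiting room, no preemption) and $\PP_2$ (no preemption,
one waiting place holding the latest arrival). For their AoI distributions see
\cite{Inoue19,KKZ19,KKZ21a}. Kesidis, Konstantopoulos and Zazanis \cite{KKZ}
interpolated between $\PP_2$ and $\PP_1$. In their system $\PP_{2,\theta}$, an
arrival preempts if the elapsed service time is at most $\theta$, and takes the
waiting place otherwise. Their main result is the Laplace transform of the
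stationary AoI under Poisson arrivals. They left open the treatment of
non-renewal input and the determination of an optimal policy.

Other exact analyses of partial preemption mostly concern bufferless systems.
A constant preemption probability is treated in \cite{ADA,Moltafet25}.
Probabilities that depend on the elapsed service time are treated in
\cite{Zhang22} for slotted time, and in \cite{Akar26,Moltafet26} for Poisson
arrivals and mean AoI. We borrow the latter form of randomization.

As for optimality, Bedewy, Sun and Shroff \cite{BSS} showed that preemptive
service of the freshest message is optimal for exponential service times. For
new-better-than-used service times, which include deterministic ones, they showed
that its non-preemptive version is within an additive constant of optimal.
Deliberate idling was studied in \cite{Zou19}. The works closest to ours both
assume that there is no waiting room. Wang, Feng and Yang \cite{WFY} proved that a
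monotone multiple-threshold policy minimizes the mean AoI for Bernoulli arrivals
and constant service times. Li, \.Ince and Uysal \cite{LIU} gave optimality
equations for Poisson arrivals, service times with a density and general
penalties, and deduced a threshold rule for exponential service. With a waiting
room, messages may be stale when their service begins, and preemption is possible
between arrivals. To our knowledge no optimal policy has been identified in that
setting, even for the M/D model.

We extend the main result of \cite{KKZ} in two steps. Theorem~\ref{thm:lt} gives
the transform for Markovian arrival processes, general i.i.d.\ service times and a
family of adaptive rules. If the rule uses only the arrival phase and the elapsed
service time, the result is a finite matrix formula. If in addition the arrivals
are Poisson, the AoI is a sum of three independent variables.
Theorem~\ref{thm:opt} then answers the optimality question for the M/D model,
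where, as in \cite{KKZ}, interrupted work is lost. For a class of penalties that
includes the mean, $\PP_{2,\theta}$ becomes optimal among all causal policies once
$\theta$ is chosen afresh at the start of each service, as a function of the AoI
and of the waiting time of the message. This function is obtained from a
contraction mapping and one scalar equation.

Section~\ref{sec:prelim} describes the system, and Section~\ref{sec:lt} derives
its AoI distribution. Section~\ref{sec:opt} proves optimality.
Section~\ref{sec:mean} compares the minimal mean AoI with that of
$\PP_{2,\theta}$ and $\BB_1$. Section~\ref{sec:end} lists what remains open.

\section{System Definition and Preliminaries}\label{sec:prelim}

Messages arrive according to a Markovian arrival process \cite{Luc} with $m$
phases. The matrices $D_1\neq0$ and $D_0$ give the transition rates with and
without an arrival, and $D_0+D_1$ is an irreducible generator. The Poisson process
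is the case $m=1$, $D_1=-D_0=\lambda$. Service times are i.i.d., independent of the
arrivals, and distributed as $\sigma>0$ with $\E\sigma<\infty$. Let $G$ be their
distribution function, $\bar G=1-G$ and $\hat G(s)=\E e^{-s\sigma}$. Paths are
right-continuous.

Cell 1 holds the message in service and cell 2 holds a waiting message. Let $B_n$
be the successive instants at which a service begins, whether or not it will be
completed, and let $L_n=B_{n+1}-B_n$. The \emph{state} at $B_n$ is
$Z_n=(J_n,\Delta_n,W_n)$. Here $J_n$ is the phase, $\Delta_n=\alpha(B_n)$, and $W_n$
is the time for which the message entering service has waited.

A \emph{rule} is a triple of nonnegative measurable functions $p,q,r$ of $(z,u)$
with $p+q+r=1$. A message arriving $u$ time units into a service that began in state
$z$ is treated as follows.
\begin{itemize}
\item With probability $p(z,u)$ it enters service, and all older messages are lost.
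\item With probability $q(z,u)$ it enters cell 2, pushing out any occupant.
\item With probability $r(z,u)$ it is discarded.
\end{itemize}
After a departure the server takes the message in cell 2, or else the next arrival.
Thus messages are delivered in order of arrival, and cell 2 is empty at each $B_n$.

For a function $\vartheta$ of the state, $\PP_{2,\vartheta}$ denotes the rule
$p=\one\{u\le\vartheta(z)\}$, $q=1-p$. A constant $\vartheta=\theta$ gives the system
of \cite{KKZ}. The choice $r=1$ gives $\BB_1$, and $q=0$ gives bufferless rules such
as those of \cite{Akar26,Moltafet25}.

Fix $z=(i,\delta,w)$ and omit it from $p,q,r$. Let $M$ and $N$ be the absolutely
continuous matrix solutions of
\[
\partial_bM(a,b)=M(a,b)\big(D_0+(1-p(b))D_1\big),\qquad
\partial_bN(a,b)=N(a,b)\big(D_0+r(b)D_1\big),
\]
with $M(a,a)=N(a,a)=I$. They give the phase transitions over $(a,b]$ with no
preempting arrival and with no accepted arrival, respectively. For threshold rules
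they are products of matrix exponentials. Given $Z_n=z$, there are three cases.
\begin{enumerate}
\item[(i)] The service is preempted at time $u$. This has probability
$\bar G(u)p(u)[M(0,u)D_1]_{ij}\,du$, with $L_n=u$ and $Z_{n+1}=(j,\delta+u,0)$.
\item[(ii)] It is completed at time $x$, and cell 2 was last filled at $v<x$. This
has probability $q(v)[M(0,v)D_1N(v,x)]_{ij}\,dv\,dG(x)$, with $L_n=x$ and
$Z_{n+1}=(j,w+x,x-v)$.
\item[(iii)] It is completed at time $x$, and an idle period of length $y$ follows.
This has probability $[N(0,x)e^{D_0y}D_1]_{ij}\,dy\,dG(x)$, with $L_n=x+y$ and
$Z_{n+1}=(j,w+x+y,0)$.
\end{enumerate}
Hence $(B_n,Z_n)$ is a Markov renewal process. Let $P$ be the transition kernel of
$Z_n$, and $\E_z$ the expectation given $B_0=0$, $Z_0=z$.

\begin{lemma}\label{lem:pi}
For every rule, $P$ has a unique invariant law $\pi$. The iterates of $(I+P)/2$
converge to $\pi$ geometrically in total variation.
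\end{lemma}
\begin{proof}
Call a service quiet if nothing arrives during it. From $(i,\delta,w)$, a quiet
service leads to $(j,w+x,0)$ with probability $G(x)[e^{D_0x}D_1]_{ij}\,dx$. The
positive entries of $e^{D_0x}$ are the same for all $x>0$. So quiet services allow
exactly the phase transitions that are possible from one arrival to the next.

Fix a phase $j^*$ for which column $j^*$ of $D_1$ is nonzero. By irreducibility, from
any state, some number $k\in\{1,\dots,m\}$ of quiet services leads to a state
$(j^*,\cdot,0)$ with probability bounded away from zero. One more quiet service
yields a fixed nonzero measure. Therefore $((I+P)/2)^{m+1}$ satisfies Doeblin's
condition.
\end{proof}

The mean $\ell=\int\pi(dz)\,\E_zL_0$ is positive and finite, so the system has a
stationary version. We write $\alpha$ for its AoI at a fixed time, and
$\E^0=\int\pi(dz)\,\E_z$ for Palm expectation with respect to $\{B_n\}$.

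\section{Stationary AoI Distribution}\label{sec:lt}

For $s\ge0$ and bounded measurable $h$, define
\begin{gather*}
C_sh(z)=\E_z[e^{-sL_0}h(Z_1)],\qquad
F_sh(z)=\E_z[e^{-sL_0}h(Z_1);\ \text{service $0$ is preempted}],\\
g_s(z)=\E_z[e^{-s\sigma_0};\ \text{service $0$ is completed}],
\end{gather*}
where $\sigma_0$ is the service time of the message that starts at $B_0$. All three
are given by (i)--(iii).

\begin{theorem}\label{thm:lt}
In the model of Section~\ref{sec:prelim}, for every rule and every $s>0$,
\begin{equation}\label{eq:lt}
\E e^{-s\alpha}=\frac1{s\ell}\int\pi(dz)\,e^{-sw}\,
\big[(I-C_s)(I-F_s)^{-1}g_s\big](z),\qquad z=(i,\delta,w).
\end{equation}
\end{theorem}
\begin{proof}
We follow the Palm approach of \cite{KKZ}, but embed at the beginnings of services
instead of at departures. Let $R_n$ be the time from $B_n$ to the first departure
strictly after $B_n$. The function $h(z)=\E_ze^{-sR_0}$ satisfies $h=g_s+F_sh$.
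Preemption requires an arrival, so $\|F_s\|<1$ in the supremum norm, and
$h=(I-F_s)^{-1}g_s$.

The interval $[B_n+R_n,\,B_{n+1}+R_{n+1})$ is empty if service $n$ is preempted.
Otherwise it runs from the completion of that service to the next departure. These
intervals partition the time axis, and on the $n$th one $\alpha(t)=W_n+t-B_n$.
Campbell's formula \cite{BB} gives
\[
\ell\,\E e^{-s\alpha}=\E^0\int_{R_0}^{L_0+R_1}e^{-s(W_0+t)}\,dt
=\frac1s\,\E^0\Big[e^{-sW_0}\big(e^{-sR_0}-e^{-s(L_0+R_1)}\big)\Big].
\]
Given $Z_0=z$, the inner difference has mean $h(z)-C_sh(z)$.
\end{proof}

Suppose now that the rule depends on $z$ only through the phase. Then $C_s$ and
$F_s$ act as $m\times m$ matrices on functions of the phase. With row $i$ computed
from the rule for phase $i$, cases (i)--(iii) give
\begin{align*}
F_s&=\int_0^\infty e^{-su}\bar G(u)p(u)M(0,u)D_1\,du,\qquad
g_s=\int_0^\infty e^{-sx}M(0,x)\one\,dG(x),\\
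Q(s,t)&:=\int_0^\infty\!\!\int_0^x e^{-sx-t(x-v)}q(v)M(0,v)D_1N(v,x)\,dv\,dG(x),\\
C_s&=F_s+Q(s,0)+\int_0^\infty e^{-sx}N(0,x)\,dG(x)\,(sI-D_0)^{-1}D_1 .
\end{align*}
Since $j^*$ is accessible from every phase, there is a unique probability vector
$\beta$ with $\beta C_0=\beta$. Moreover $\ell=-\frac d{ds}\beta C_s\one|_{s=0}$.

\begin{corollary}\label{cor:matrix}
If the rule depends on the state only through the phase, then
\begin{equation}\label{eq:matrix}
\E e^{-s\alpha}=\frac1{s\ell}\,\beta\,\big[I-Q(0,0)+Q(0,s)\big]\,(I-C_s)(I-F_s)^{-1}g_s .
\end{equation}
If also the arrivals are Poisson, then $\alpha$ is distributed as a sum of three
independent variables, having the Palm law of $W_0$, the law of $R_0$, and the
stationary-excess law of $L_0$. In that case
\begin{equation}\label{eq:mean}
\E\alpha=\E^0W_0+\E^0R_0+\frac{\E^0L_0^2}{2\,\E^0L_0}.
\end{equation}
\end{corollary}
\begin{proof}
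Only case (ii) gives $W_1>0$. So the row vector with entries
$\E^0[e^{-sW_1};J_1=j]$ is $\beta[C_0-Q(0,0)+Q(0,s)]$. By invariance we may insert it
in \eqref{eq:lt}, which gives \eqref{eq:matrix}. For $m=1$, \eqref{eq:matrix} is the
product of $\E^0e^{-sW_0}$, $g_s/(1-F_s)$ and $(1-C_s)/(s\ell)$.
\end{proof}

For $\PP_{2,\theta}$ with Poisson arrivals we have
$g_s=\E e^{-s\sigma-\lambda(\sigma\wedge\theta)}$. Put
$k_s=\int_0^\infty e^{-su-\lambda(u\wedge\theta)}\bar G(u)\,du$. Then
$1-F_s=g_s+sk_s$, and \eqref{eq:matrix} reads
\begin{equation}\label{eq:theta}
\E e^{-s\alpha}=
\Big(1-\int_0^\infty(1-e^{-sb})\lambda e^{-\lambda(\theta+b)}\bar G(\theta+b)\,db\Big)
\cdot\frac{g_s}{g_s+sk_s}\cdot
\frac{k_s+\hat G(s+\lambda)/(s+\lambda)}{k_0+\hat G(\lambda)/\lambda}.
\end{equation}
This is Proposition~1 of \cite{KKZ} in product form. The end cases $\theta=0,\infty$
go back to \cite{Inoue19,KKZ19,KKZ21a}. One correction is needed when comparing with
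\cite{KKZ}. The second summands of equations (7) and (9) there refer to the event
that no preemption occurs. They should therefore contain the transform of the
successful service alone ($\hat F_0$ or $\hat F_1$ in that paper), and not that of
the whole interdeparture time.

\section{Optimal Policy for Deterministic Service}\label{sec:opt}

From now on the arrivals are Poisson with rate $\lambda$, and $\sigma=1$. The letter
$\tau$ denotes an exponential variable with rate $\lambda$. There is one phase, so a
state is a pair $(\delta,w)$.

The system starts empty at time $0$ with a given $\alpha(0)\ge1$. A \emph{causal
policy} may store any number of messages, discard them, serve them one at a time in
any order, idle, and interrupt a service at any instant. A message is delivered after
one \emph{uninterrupted} unit of service. Decisions are adapted to the filtration
$(\FF_t)$ generated by the arrivals and an independent randomization. Finitely many
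services begin in any bounded interval.

A \emph{penalty} is a function $f=f_1+f_2$ on $[1,\infty)$ such that
\begin{equation}\label{eq:class}
\begin{gathered}
f_1\text{ and }f_2\text{ are nonnegative and nondecreasing,}\\
f_1\text{ is continuous and concave, and }f_2\text{ is constant on }[2,\infty).
\end{gathered}
\end{equation}
Examples are $x$ (mean AoI), $1-e^{-sx}$ (the transform of Section~\ref{sec:lt}), and
$\one\{x\ge\nu\}$ with $\nu\le2$. For $\gamma\in\mathbb R$ and $x,u\ge0$, set
\[
c(x,u)=\int_0^u\big(f(1+x+t)-\gamma\big)\,dt,\qquad \bar c(x)=\E\,c(x,\tau).
\]
Let $S=[1,\infty)\times[0,1]$. For $\theta\in[0,1]$ and a bounded continuous function
$V$ on $S$, define
\begin{equation}\label{eq:T}
\begin{split}
T_\theta V(\delta,w)={}&\int_0^\theta\lambda e^{-\lambda u}c(\delta,u)\,du
+e^{-\lambda\theta}\Big[c(w,1)+\int_0^{1-\theta}\lambda e^{-\lambda b}V(1+w,b)\,db\Big]\\
&+e^{-\lambda}\bar c(1+w).
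\end{split}
\end{equation}
Note that $T_0V$ does not depend on $\delta$. Consider the equations
\begin{equation}\label{eq:fix}
V=\min_{0\le\theta\le1}T_\theta V,\qquad T_0V(1,0)=0,
\end{equation}
in the unknowns $(\gamma,V)$, and put
\begin{align}
d(u;\delta,w)&=c(\delta,u)-c(w,1)-\E V\big(1+w,\ \tau\wedge(1-u)\big),\label{eq:d}\\
\Theta(\delta,w)&=\min\{u\in[0,1]:\ d(u;\delta,w)\ge0\}.\label{eq:Theta}
\end{align}

\begin{theorem}\label{thm:opt}
Let the arrivals be Poisson with any rate $\lambda>0$, let $\sigma=1$, and let $f$
satisfy \eqref{eq:class}.
\begin{enumerate}
\item[(a)] The equations \eqref{eq:fix} have a unique solution with $V$ bounded and
continuous. The threshold $\Theta$ is well defined, nonincreasing in $\delta$ and
nondecreasing in $w$, and $\Theta(\delta,0)=0$.
\item[(b)] Every causal policy satisfies
\[
\liminf_{t\to\infty}\frac1t\,\E\int_0^tf(\alpha(s))\,ds\ \ge\ \gamma .
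\]
\item[(c)] Under $\PP_{2,\Theta}$ this average converges to $\gamma$, and
$\E f(\alpha)=\gamma$ in steady state.
\end{enumerate}
\end{theorem}

The equations \eqref{eq:fix} only describe threshold policies that never preempt a
message with $w=0$. The work lies in showing that no other decision can improve on
their solution. This takes the five lemmas below.

First we solve \eqref{eq:fix}. For fixed $\gamma$, the map $\min_\theta T_\theta$
preserves continuity. It preserves boundedness because it is at most $T_0$ and because
$c(\delta,u)\ge-|\gamma|$ for $u\le1$. It is monotone, and it is a contraction with
modulus $1-e^{-\lambda}$. Increasing $\gamma$ by $\varepsilon$ lowers each
$T_\theta V$ by an amount in $[0,(1+1/\lambda)\varepsilon]$. So the fixed point
$V_\gamma$ is continuous and nonincreasing in $\gamma$. Because of the term $c(0,1)$,
the continuous function $\gamma\mapsto T_0V_\gamma(1,0)$ decreases with slope at most
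$-1$, and it has exactly one zero. Henceforth $(\gamma,V)$ is this solution.

Call a causal policy \emph{standard} if every service goes to the freshest arrival so
far, no message enters service twice, and the server is never idle while the freshest
arrival is undelivered. Such a policy needs only two cells. Its only decision is when
to interrupt a service, which it may do at any time once a new message has arrived.

\begin{lemma}\label{lem:std}
For every causal policy there is a standard policy whose AoI is pathwise no larger.
\end{lemma}
\begin{proof}
Simulate the given policy $\Pi$ on the same arrivals. Let the standard policy $\Pi'$
interrupt exactly when $\Pi$ begins a service and $\Pi'$ has a fresher message than the
one it is serving. Suppose $\Pi$ delivers a message at $t+1$. Then $\Pi$ began a
service at $t$ and none in $(t,t+1)$. After its decision at $t$, $\Pi'$ is serving, or
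has delivered, the freshest message that arrived by $t$. It does not interrupt in
$(t,t+1)$, so it delivers that message by $t+1$.
\end{proof}

Under a standard policy, a message that starts at $B_{n+1}$ arrived after $B_n$. It
follows that $Z_n=(\Delta_n,W_n)\in S$. We charge service $n$ with the penalty over its
cycle, delayed by one time unit:
\begin{equation}\label{eq:xi}
\xi_n=\int_{B_n+1}^{B_{n+1}+1}\big(f(\alpha(t))-\gamma\big)\,dt=
\begin{cases}c(\Delta_n,L_n)&\text{if service $n$ is interrupted,}\\
c(W_n,L_n)&\text{if it is completed.}\end{cases}
\end{equation}
The second equality holds because no later service can be completed before $B_{n+1}+1$.

Observe that $c(x,u+u')=c(x,u)+c(x+u,u')$. If service $0$ uses the threshold $\theta$,
cases (i)--(iii) therefore give
\begin{equation}\label{eq:meaning}
\E_z\big[\xi_0+V(Z_1)\one\{W_1>0\}\big]=T_\theta V(z).
\end{equation}
By Campbell's formula and the invariance of $\pi$, the stationary system
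$\PP_{2,\vartheta}$, for any measurable $\vartheta:S\to[0,1]$, satisfies
\begin{equation}\label{eq:gap}
\ell\,\big(\E f(\alpha)-\gamma\big)=\E^0\xi_0
=\E^0\big[T_{\vartheta(Z_0)}V(Z_0)-V(Z_0)\one\{W_0>0\}\big].
\end{equation}

\begin{lemma}\label{lem:bound}
$\gamma\le f(2)+e^{-2\lambda}\,\E[f(3+\tau)-f(2)]$. The inequality is strict for $f(x)=x$.
\end{lemma}
\begin{proof}
The right side is $\E f(Y)$, where $Y=3+\tau$ with probability $e^{-2\lambda}$ and $Y=2$
otherwise. Let $\alpha_0$ be the stationary AoI of $\PP_2$. We have $T_0V\ge V$ and
$T_0V(\delta,0)=0$, so \eqref{eq:gap} with $\vartheta=0$ gives
$\gamma\le\E f(\alpha_0)$. It remains to compare $\alpha_0$ with $Y$.

We begin with the means. Clearly $\E Y=2+e^{-2\lambda}(1+1/\lambda)$, and
\eqref{eq:mean} gives the known value
\[
\E\alpha_0=(1-e^{-\lambda})\Big(1+\frac1\lambda\Big)
+\frac{\lambda^2/2+(1+\lambda)e^{-\lambda}}{\lambda(\lambda+e^{-\lambda})}.
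\]
Hence
\[
\lambda(\lambda+e^{-\lambda})e^{3\lambda}(\E Y-\E\alpha_0)
=\Big(\frac{\lambda^2}2-\lambda\Big)e^{3\lambda}+(\lambda^2+\lambda-2)e^{2\lambda}
+(1+\lambda)^2e^\lambda+1+\lambda .
\]
On the right, the coefficient of $\lambda^n/n!$ is zero for $n=0,1$. For $n\ge2$ it is
\[
\tfrac12\,3^{n-2}n(n-7)+2^{n-2}(n^2+n-8)+n^2+n+1 .
\]
This equals $0,3,15,72,344$ for $n=2,\dots,6$, and it is positive for $n\ge7$. So
$\E\alpha_0<\E Y$.

Next let $\phi(x)=\P(Y>x)-\P(\alpha_0>x)$. For $x<2$ we have $\phi(x)\ge0$. The AoI at
time $t$ exceeds $x$ whenever nothing arrives in $[t-x,t-1]$. So for $x\ge2$,
$\P(\alpha_0>x)\ge e^{-\lambda(x-1)}\ge\P(Y>x)$, that is, $\phi(x)\le0$. The right
derivative $f_1'$ is nonincreasing, and therefore
\[
\E f_1(Y)-\E f_1(\alpha_0)=\int_1^\infty f_1'(x)\phi(x)\,dx
\ge f_1'(2)\,(\E Y-\E\alpha_0)\ge0 .
\]
Finally, $f_2(Y)=\max f_2\ge f_2(\alpha_0)$.
\end{proof}

We now record some regularity of $V$. For almost every $x$,
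\begin{equation}\label{eq:cprime}
\partial_xc(x,u)=f(1+x+u)-f(1+x)\ge0 .
\end{equation}
By \eqref{eq:class}, this increment is nonincreasing in $x\ge1$ for every $u$, and in
$x\ge0$ when $u=1$. On these ranges $c(\cdot,u)$ is nondecreasing, concave and
Lipschitz, and so is $\bar c$ on $[1,\infty)$. Only the first term of \eqref{eq:T}
involves $\delta$. Taking the minimum over $\theta$ shows that $V$ is nondecreasing,
concave and uniformly Lipschitz in $\delta$. The other terms of \eqref{eq:T} then have
these three properties in $w$, and hence so does $V$.

Write $\partial_1,\partial_2$ for right partial derivatives. For $w<1$ let
\begin{equation}\label{eq:psi}
\psi(\theta,w):=\partial_2T_\theta V(\delta,w)
=e^{-\lambda\theta}\Big[\partial_1c(w,1)+\int_0^{1-\theta}\lambda e^{-\lambda b}
\partial_1V(1+w,b)\,db\Big]+e^{-\lambda}\bar c\,'(1+w).
\end{equation}
This function does not depend on $\delta$, and it is nonincreasing in both $\theta$ and
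$w$. If $\theta$ attains the minimum at $(\delta,w)$, then the concave function
$T_\theta V(\delta,\cdot)$ touches $V(\delta,\cdot)$ from above at $w$. So at every
$w\in(0,1)$ where $V(\delta,\cdot)$ is differentiable,
\begin{equation}\label{eq:env}
\partial_2V(\delta,w)=\psi(\theta,w)\quad\text{for every minimizer }\theta .
\end{equation}

\begin{lemma}\label{lem:mono}
The function $d(u;\delta,w)$ is nondecreasing in $u$, strictly so if $f(x)=x$. Moreover,
\begin{gather}
V(\delta,w)=T_0V(\delta,w)+\int_0^1\lambda e^{-\lambda u}\min\{d(u;\delta,w),0\}\,du,
\label{eq:Vd}\\
V(\delta,0)=0,\qquad d(0;\delta,0)=0,\qquad d(1;\delta,w)=c(\delta,1)-c(w,1)\ge0.
\label{eq:ends}
\end{gather}
In particular, $\Theta$ is well defined, attains the minimum in \eqref{eq:fix}, and
vanishes at $w=0$.
\end{lemma}
\begin{proof}
By \eqref{eq:env}, for every $x\ge1$ and almost every $b$,
\[
\partial_2V(x,b)\ge\psi(1,b)=e^{-\lambda}\,\E[f(2+b+\tau)-f(1+b)].
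\]
Also $\E V(x,\tau\wedge y)=V(x,0)+\int_0^ye^{-\lambda b}\partial_2V(x,b)\,db$. So $d$ is
absolutely continuous in $u$. Since $\delta\ge1$, for almost every $u$,
\begin{align*}
\partial_ud&=f(1+\delta+u)-\gamma+e^{-\lambda(1-u)}\partial_2V(1+w,1-u)\\
&\ge f(2)-\gamma+e^{-\lambda(2-u)}\,\E[f(3-u+\tau)-f(2)]\\
&\ge f(2)-\gamma+e^{-2\lambda}\,\E[f(3+\tau)-f(2)].
\end{align*}
In the last step we restricted a nonnegative variable to the event $\{\tau>u\}$.
Lemma~\ref{lem:bound} now gives the monotonicity. Differentiating \eqref{eq:T} gives
$\partial_\theta T_\theta V=\lambda e^{-\lambda\theta}d(\theta;\delta,w)$, and
\eqref{eq:Vd} follows.

The second equation in \eqref{eq:fix} yields
\[
d(0;\delta,0)=e^{-\lambda}\big(\bar c(1)-V(1,1)\big).
\]
By the additivity of $c$ and the memoryless property, $T_1V(1,1)=\bar c(1)$. Thus
$V(1,1)\le\bar c(1)$ and $d(0;\delta,0)\ge0$. Now \eqref{eq:Vd} gives
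$V(\delta,0)=T_0V(\delta,0)=0$, and the formula for $d(1;\delta,w)$ follows from
\eqref{eq:d}. That formula gives $d(1;1,1)=0$, so $\theta=1$ is a minimizer at $(1,1)$.
Hence $V(1,1)=\bar c(1)$ and $d(0;\delta,0)=0$.
\end{proof}

The next inequality will rule out preemption between arrivals. It shows that extra
staleness of a waiting message costs at least as much if the message is served now as
if it is served after the current service.

\begin{lemma}\label{lem:key}
The threshold $\Theta$ is nonincreasing in $\delta$ and nondecreasing in $w$. For
$(\delta,w)\in S$ and $0\le b\le t\le1$,
\begin{equation}\label{eq:key}
0\le V(1+w,\,b+1-t)-V(1+w,\,1-t)\le V(\delta+t,\,b).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:d}, $d$ is nondecreasing in $\delta$ and nonincreasing in $w$. This proves
the first claim.

Since $u\le1$ and $w\le\delta$, for $0\le a\le1-w$ we have
\[
f(1+\delta+a+u)-f(1+\delta+a)\le f(2+\delta+a)-f(1+\delta+a)\le f(2+w+a)-f(1+w+a).
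\]
By \eqref{eq:cprime}, $c(\delta+a,u)-c(w+a,1)$ is nonincreasing in $a$. The same is then
true of $d(u;\delta+a,w+a)$, so
\begin{equation}\label{eq:diag}
\Theta(\delta+a,w+a)\ge\Theta(\delta,w).
\end{equation}
Take $a=1-t$ and $0\le y\le b$. As $1+w\le\delta+t+a$, monotonicity and \eqref{eq:diag}
give
\[
\Theta(1+w,y+a)\ge\Theta(\delta+t+a,y+a)\ge\Theta(\delta+t,y).
\]
By \eqref{eq:env} and the monotonicity of $\psi$, for almost every such $y$,
\[
0\le\partial_2V(1+w,y+a)=\psi\big(\Theta(1+w,y+a),y+a\big)
\le\psi\big(\Theta(\delta+t,y),y\big)=\partial_2V(\delta+t,y).
\]
Integrate over $[0,b]$ and use $V(\delta+t,0)=0$.
\end{proof}

\begin{lemma}\label{lem:step}
Under every standard policy, $\E[\xi_n+V(Z_{n+1})\mid\FF_{B_n}]\ge V(Z_n)$. Equality
holds under $\PP_{2,\Theta}$.
\end{lemma}
\begin{proof}
The equality follows from \eqref{eq:meaning} and Lemma~\ref{lem:mono}. For the
inequality, condition on $\FF_{B_n}$ and measure time from $B_n$. Write
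$Z_n=(\delta,w)$ and $d(u)=d(u;\delta,w)$. Let $U$ be the first arrival time after $0$.
For $t\ge U$, let $b(t)$ be the time since the latest arrival. Define
\[
X=\begin{cases}c(w,1)+V(1+w,b(1)),&U<1,\\ c(w,U),&U\ge1.\end{cases}
\]
If the service is completed, then $\xi_n+V(Z_{n+1})=X$. Also $\E X=T_0V(\delta,w)$.

Let $\zeta$ be the time of interruption, with $\zeta=1$ if there is none. It is a
stopping time, and $U\le\zeta$ on $\{\zeta<1\}$. On this event, with $b=b(\zeta)$, the
strong Markov property of the Poisson process and \eqref{eq:key} give
\begin{align*}
\E[X\mid\FF_\zeta]
&=c(w,1)+\int_0^{1-\zeta}\lambda e^{-\lambda y}V(1+w,y)\,dy
+e^{-\lambda(1-\zeta)}V(1+w,b+1-\zeta)\\
&=c(\delta,\zeta)-d(\zeta)+e^{-\lambda(1-\zeta)}\big[V(1+w,b+1-\zeta)-V(1+w,1-\zeta)\big]\\
&\le c(\delta,\zeta)+V(\delta+\zeta,b)-d(\zeta)\\
&=\xi_n+V(Z_{n+1})-d(\zeta).
\end{align*}
Since $d$ is nondecreasing,
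$d(\zeta)\one\{\zeta<1\}\ge\min\{d(U),0\}\one\{U<1\}$. Therefore
\[
\E[\xi_n+V(Z_{n+1})]\ge\E X+\E[d(\zeta);\zeta<1]
\ge T_0V(\delta,w)+\int_0^1\lambda e^{-\lambda u}\min\{d(u),0\}\,du .
\]
By \eqref{eq:Vd}, the right side is $V(\delta,w)$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:opt}]
Part (a) has been proved. The rest is the usual verification argument of average-cost
dynamic programming. By Lemma~\ref{lem:std} it suffices to consider standard policies,
for which $B_0$ is the first arrival time.

Fix $t$ and let $\kappa=\min\{n:B_n>t\}$. Then $\kappa$ is at most the number of
arrivals in $[0,t]$, and $B_\kappa$ is no later than the first arrival after $t+1$.
Also $\alpha(s)\le\alpha(0)+s$, and $f$ grows at most linearly. So $\kappa$ and
$\sum_{n<\kappa}|\xi_n|$ are integrable, and $\E(B_\kappa-B_0)=t+O(1)$. Multiply the
inequality of Lemma~\ref{lem:step} by $\one\{B_n\le t\}$, take expectations and sum over
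$n$. As $V$ is bounded, we get
\begin{equation}\label{eq:sum}
\E\int_{B_0+1}^{B_\kappa+1}f(\alpha(s))\,ds\ge\gamma t-O(1).
\end{equation}
The variable $B_\kappa-t$ has an exponentially bounded tail, uniformly in $t$. So the
part of the integral beyond $t+\sqrt t$ has expectation $o(1)$, and (b) follows.

Under $\PP_{2,\Theta}$, the left side of \eqref{eq:sum} is $\gamma t+O(1)$. Since
$B_\kappa>t$ and $f\ge0$, we obtain $\E\int_0^tf(\alpha(s))\,ds\le\gamma t+O(1)$.
Finally, the right side of \eqref{eq:gap} vanishes for $\vartheta=\Theta$. This proves
(c).
\end{proof}

The AoI spends zero time at any given level, so Theorem~\ref{thm:opt} covers
$\P(\alpha>\nu)$ for $\nu\le2$. Levels $\nu\ge3$ are elementary. If $\PP_2$ is idle at
time $t-1$, it has delivered the latest arrival up to then. If it is busy, the message
in service arrived after $t-3$ and departs by $t$. So for $t>\nu$, $\PP_2$ has
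$\alpha(t)>\nu$ only when nothing arrives in $[t-\nu,t-1]$, and then so does every
policy. Thus $\PP_2$ is optimal for $\nu\ge3$, with value $e^{-\lambda(\nu-1)}$.

\section{Comparisons for Stationary Mean AoI}\label{sec:mean}

Take $f(x)=x$, so that $\gamma$ is the minimal mean AoI over causal policies.

\begin{proposition}\label{prop:cmp}
Let the arrivals be Poisson and $\sigma=1$. For every $\lambda>0$, the policy $\BB_1$
and all policies $\PP_{2,\theta}$ with constant $\theta\in[0,\infty]$ have mean AoI
strictly larger than $\gamma$. As $\lambda\to\infty$, up to errors $O(\lambda^{-2})$,
\[
\gamma=\frac32+\frac1{3\lambda},\qquad
\E\alpha_{\BB_1}=\frac32+\frac1{2\lambda},\qquad
\min_\theta\E\alpha_{\PP_{2,\theta}}=\frac32+\frac{1-\frac12\ln2}{\lambda}.
\]
\end{proposition}
\begin{proof}
\emph{Strictness.} Since $d$ is strictly increasing, $\Theta$ is the only minimizer in
\eqref{eq:fix}. By \eqref{eq:gap}, $\PP_{2,\vartheta}$ is optimal only if
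$\vartheta=\Theta$ almost everywhere under its own invariant law. From \eqref{eq:d} and
\eqref{eq:ends}, $d(0;\delta,w)\le-w$ and $d(1;\delta,w)=\delta-w$. Thus $0<\Theta<1$
when $0<w<1$, while $\Theta=0$ when $w=0$.

Thresholds $\theta\ge1$ all give the same policy. A constant $\theta>0$ differs from
$\Theta$ on $\{w=0\}$, and $\theta=0$ differs from it on $\{0<w<1\}$. Applied to
$\BB_1$, the construction of Lemma~\ref{lem:std} gives $\PP_{2,\vartheta}$ with
$\vartheta=\one\{w>0\}$, which differs from $\Theta$ on $\{0<w<1\}$. In each case the
set in question has positive invariant probability.

\emph{The minimum.} Let $\lambda\ge1$ and $\eta=\gamma-3/2$. Then
$c(x,u)=(x-\frac12-\eta)u+u^2/2$ and $\bar c\,'=1/\lambda$. From \eqref{eq:T} and
\eqref{eq:psi},
\[
0\le\partial_1V\le1/\lambda,\qquad0\le\partial_2V\le1+1/\lambda,\qquad
w\le T_0V(\delta,w)\le(1+1/\lambda)w .
\]
The identity $d(0;\delta,0)=0$ says that $\eta=\E V(1,\tau\wedge1)$. Hence
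$0\le\eta\le2/\lambda$, and
\[
\big|d(u;1,w)-(u/2-w)\big|\le\eta u+u^2/2+w/\lambda+2e^{-\lambda(1-u)} .
\]
Let $\tau'$ be an independent copy of $\tau$. Substituting in \eqref{eq:Vd} gives,
uniformly in $w$,
\[
V(1,w)=\E\min\{\tau'/2,w\}+O(\lambda^{-2}+w/\lambda).
\]
Therefore $\eta=\E\min\{\tau'/2,\tau\}+O(\lambda^{-2})=1/(3\lambda)+O(\lambda^{-2})$.

\emph{The other policies.} For $\BB_1$, use \eqref{eq:mean} with $W_0=0$, $R_0=1$ and
$L_0=1+\tau$. For $\PP_{2,\theta}$ with $\theta\le1$, put $x=\lambda\theta$,
$\rho=(e^x-1-x)/\lambda$ and $\varepsilon=e^{x-\lambda}/\lambda$. Then
\begin{gather*}
\E^0W_0=e^{-x}\int_0^{1-\theta}b\lambda e^{-\lambda b}\,db,\qquad\E^0R_0=1+\rho,\qquad
e^x\,\E^0L_0=1+\rho+\varepsilon,\\
e^x\,\E^0L_0^2=1+e^x\int_0^\theta u^2\lambda e^{-\lambda u}\,du+2\varepsilon(1+1/\lambda).
\end{gather*}
The last term of \eqref{eq:mean} is at least $(1-\rho)/2$, so $\E\alpha\ge(3+\rho)/2$.
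As $\theta=0$ gives $3/2+O(1/\lambda)$, the minimizing $x$ stays bounded. Uniformly for
bounded $x$,
\[
\E\alpha=\frac32+\frac1\lambda\Big(e^{-x}+\frac{e^x-1-x}2\Big)+O(\lambda^{-2}).
\]
The expression in parentheses is smallest at $x=\ln2$, where it equals $1-\frac12\ln2$.
\end{proof}

At high load, then, the best constant threshold is worse than blocking. The adaptive
threshold improves on both, and nearly halves the excess over $3/2$ of the best
constant threshold.

\section{Summary and Future Work}\label{sec:end}

We obtained the stationary AoI transform of two-cell systems with adaptive preemption,
Markovian arrivals and general service times. For Poisson arrivals, deterministic
service and the penalties \eqref{eq:class}, one of these systems is optimal among all
causal policies that lose interrupted work. In that setting nothing is gained from
larger buffers, idling, randomization or preemption between arrivals.

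The optimal threshold can be computed from \eqref{eq:fix} by iteration in $V$ and
bisection in $\gamma$, but we have no closed form for it. Our optimality results do not
cover strictly convex penalties, tail levels $2<\nu<3$, or servers that can resume
interrupted work. They also do not cover random service times or non-Poisson arrivals,
where Theorem~\ref{thm:lt} evaluates a given rule but does not identify the best one.

\end{document}
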